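\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\etamc}{\eta_{\mathrm{mc}}}
\DeclareMathOperator{\EC}{EC}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\cave}{cave}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\EE}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\title{The Range of Information Rates Allowed by an Erasure Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The erasure profile of a random string records its information rate on the
erasure channel at every erasure probability. This paper determines, in the
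limit of long strings, which information rates on another discrete memoryless
channel are compatible with a given profile and given letter frequencies. They
form an interval with single-letter endpoints. The lower endpoint comes from a
``more capable with advantage'' comparison with one erasure channel, adjusted to
the letter frequencies. For binary inputs the same is true of the upper
endpoint. This can fail for ternary inputs, and in general the upper endpoint is
given by comparisons with erasure channels whose erasure probability is random.

As an application, the bound of Kougang-Yombi and H\k{a}z{\l}a on the entropy
rate of the symmetric binary hidden Markov process is shown to be the exact
infimum over all stationary ergodic inputs that share the erasure profile of the
Markov chain.
\end{abstract}

\section{Introduction}

Our starting point is the quantitative form of the more capable
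order~\cite{KM77a} studied by Kougang-Yombi and H\k{a}z{\l}a~\cite{KH24}
(approximate orders of this type also appear in~\cite{HRS20}). For channels $W$
and $\widetilde W$ with a common input alphabet $\mathcal X$, the
\emph{advantage} $\etamc(W,\widetilde W)$ is the maximum of
$I(X;\widetilde Y)-I(X;Y)$ over all inputs $X$, where $Y$ and $\widetilde Y$ are
the two outputs. All alphabets in this paper are finite, $\log$ has base $2$,
and $h$ is the binary entropy function.

A \emph{source} is a random vector $\X\in\mathcal X^n$ of any length $n$. Its
\emph{marginal} is $\frac1n\sum_iP_{X_i}$. Its \emph{information rate} on $W$ is
$\I_\X(W)=\frac1nI(\X;\mathbf Y)$, where $\mathbf Y$ is the output of $W^n$. The
advantage is useful because it tensorizes:

\begin{thm}[Proposition 2.4 in \cite{KH24}]
\label{thm:kh}
Every source satisfies
$\I_\X(W)+\etamc(W,\widetilde W)\ge\I_\X(\widetilde W)$.
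\end{thm}

Let $\EC_\lambda$ be the erasure channel that \emph{keeps} its input with
probability $\lambda$, so that $\EC_\lambda=\BEC_{1-\lambda}$ for binary inputs.
We call
\[
\phi_\X(\lambda):=\I_\X(\EC_\lambda),\qquad 0\le\lambda\le1,
\]
the \emph{erasure profile} of $\X$. It can be easy to compute even when
$\I_\X(W)$ is not. The method of~\cite{KH24} is to apply Theorem~\ref{thm:kh} to
each $\EC_\lambda$ and retain the best result. The bound obtained in this way
rests on a single value of the profile. We ask what the whole profile says about
$\I_\X(W)$.

\subsection{Range of the information rate}

Fix $W$. A pair $(\phi,b)$ is \emph{attainable} if along some sequence of
sources $\phi_\X\to\phi$ uniformly and $\I_\X(W)\to b$. It is \emph{attainable
at $P$} if these sources can be chosen with marginal $P$. Let $\Phi_P$ be the
set of concave nondecreasing functions on $[0,1]$ with
$0\le\phi(\lambda)\le\lambda H(P)$.

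The answer is simplest for a binary memoryless symmetric (BMS) channel, that is,
a BSC whose crossover probability is drawn at random for each letter and shown
to the receiver.

\begin{thm}
\label{thm:bms}
Let $W$ be a BMS channel of capacity $C(W)$. Then $(\phi,b)$ is attainable if
and only if $\phi\in\Phi_{\Ber(1/2)}$ and
\begin{equation}
\label{eq:bms}
\max_{0\le\lambda\le1}\big(\phi(\lambda)-\etamc(W,\EC_\lambda)\big)
\ \le\ b\ \le\ \phi\big(C(W)\big).
\end{equation}
For each such $\phi$, one sequence of sources attains the lower endpoint for all
BMS channels at once, and another does the same for the upper endpoint.
\end{thm}

For general channels we need two refinements of the advantage. The first takes
the marginal into account. For $X\sim P$, let
\[
\eta_P(W,\widetilde W):=\max_{U\to X\to(Y,\widetilde Y)}
\big(I(X;\widetilde Y|U)-I(X;Y|U)\big),
\]
so that $\etamc=\max_P\eta_P$. The second concerns an erasure channel whose
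parameter is drawn once for the whole block. If the distribution $\mu$ gives
mass $\mu_j$ to $\lambda_j$, where $0\le\lambda_1<\dots<\lambda_m\le1$, let
\begin{equation}
\label{eq:etamu}
\eta_P(\EC_\mu,W):=\max_{U_1\to\cdots\to U_m\to X\to Y}\
\sum_{j=1}^m\mu_j\big(I(X;Y|U_j)-\lambda_jH(X|U_j)\big).
\end{equation}
We will see that this is the least $\eta$ such that
$\int\phi_\X\,d\mu+\eta\ge\I_\X(W)$ for all sources with marginal $P$. Our main
result says that these two kinds of comparison give all the constraints.

\begin{thm}
\label{thm:main}
Let $W$ be a discrete memoryless channel and $P$ an input distribution. Then
$(\phi,b)$ is attainable at $P$ if and only if $\phi\in\Phi_P$ and
$b_-(\phi)\le b\le b_+(\phi)$, where
\[
b_-(\phi):=\max_{0\le\lambda\le1}\big(\phi(\lambda)-\eta_P(W,\EC_\lambda)\big),
\qquad
b_+(\phi):=\inf_\mu\Big(\int\phi\,d\mu+\eta_P(\EC_\mu,W)\Big),
\]
and $\mu$ ranges over finitely supported distributions on $[0,1]$.
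\end{thm}

Thus one erasure channel always suffices for the lower endpoint. The upper
endpoint behaves differently.

\begin{thm}
\label{thm:single}
For $\phi\in\Phi_P$, let
$B(\phi):=\inf_\lambda\big(\phi(\lambda)+\eta_P(\EC_\lambda,W)\big)$.
\begin{enumerate}[1)]
\item If $|\mathcal X|=2$, then $b_+(\phi)=B(\phi)$, whether or not $W$ is
symmetric.
\item For $|\mathcal X|=3$ and uniform $P$, there are $W$ and $\phi\in\Phi_P$
with $b_+(\phi)<B(\phi)$.
\item For every alphabet, $(1-1/e)B(\phi)\le b_+(\phi)\le B(\phi)$.
\end{enumerate}
\end{thm}

We do not know whether the constant $1-1/e$ is optimal.

We now relate these statements to earlier work. Mrs Gerber's lemma~\cite{WZ73}
and its extension by Witsenhausen and Wyner~\cite{WW75} bound the output entropy
in terms of $\phi(1)$. Samorodnitsky's inequality~\cite{Sam16} for $\BSC_\alpha$
uses $\phi((1-2\alpha)^2)$, and~\cite{KH24} can use any one value. The closest
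exact result is the entropy characterization for two channels, which goes back
to K\"orner and Marton (see~\cite{KM77b} and Chapter~15 in~\cite{CK11}). It
describes the possible pairs of output entropies, and so covers a single value
of the profile. We know of no general characterization for three or more
channels. Theorem~\ref{thm:main} gives one for the infinite family that consists
of all erasure channels, the noiseless one included, and one arbitrary channel.

Better bounds are possible under structural assumptions. For instance, the
uniform distribution on a binary linear code satisfies
$\I_\X(W)\ge\phi_\X(1-Z(W))$ for a BMS channel with Bhattacharyya parameter
$Z(W)$~\cite{SB26}. By Theorem~\ref{thm:bms}, any asymptotic improvement
of~\eqref{eq:bms} has to use some property of the source other than its limiting
profile.

\subsection{Entropy rates of noisy processes}

For a stationary process, the profile and the information rates are defined as
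limits over initial segments. Let $0<q,\alpha<1/2$ and write
$a*c=a(1-c)+(1-a)c$. The stationary binary Markov chain that changes state with
probability $q$ has profile
\[
\phi_q(\lambda)=\lambda^2\sum_{g\ge1}(1-\lambda)^{g-1}h(q^{*g}),
\qquad q^{*g}=\tfrac12\big(1-(1-2q)^g\big),
\]
for $\lambda>0$ (Proposition~2 in~\cite{Ord16}). Two lower bounds are known in
terms of $\phi_q$ for the entropy rate of this chain observed through
$\BSC_\alpha$. With $\lambda_0=(1-2\alpha)^2$, they are
\[
H_{\mathrm O}=h\Big(\alpha*h^{-1}\big(\phi_q(\lambda_0)/\lambda_0\big)\Big),
\qquad
H_-=h(\alpha)+\max_\lambda
\big(\phi_q(\lambda)-\etamc(\BSC_\alpha,\EC_\lambda)\big).
\]
The first is due to Ordentlich~\cite{Ord16} and the second is Theorem~1.4
in~\cite{KH24}. Numerically, $H_-$ falls short of the true entropy
rate~\cite{KH24}. We show that no argument which uses only the profile,
stationarity and ergodicity can reduce this gap. Here the profile is matched
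exactly, and not merely in the limit.

\begin{thm}
\label{thm:hmm}
Let $0<q,\alpha<1/2$ and $H_+=h(\alpha)+\phi_q(1-h(\alpha))$. Consider all
stationary ergodic binary processes whose profile equals $\phi_q$ at every
$\lambda$. Let $\mathcal H$ be the set of entropy rates of their outputs on
$\BSC_\alpha$. Then
\[
(H_-,H_+)\subseteq\mathcal H\subseteq[H_-,H_+]
\qquad\text{and}\qquad H_{\mathrm O}<H_-<H_+ .
\]
\end{thm}

The processes in this theorem are not required to be Markov. The inequality
$H_{\mathrm O}<H_-$ was suggested in~\cite{KH24} on numerical evidence.

\paragraph{Organization}
Section~\ref{sec:def} fixes notation and collects elementary facts.
Section~\ref{sec:general} proves Theorem~\ref{thm:main}, and
Section~\ref{sec:single} proves Theorems~\ref{thm:bms} and~\ref{thm:single}.
Stationary processes are treated in Section~\ref{sec:stationary}, with two
supporting proofs left to the appendix.

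\section{Definitions and first properties}
\label{sec:def}

Fix $W$ and $P$, and let $k=|\mathcal X|$. Let $X\sim P$ and let $Y$ be its
output on $W$. An \emph{auxiliary} is a finite-valued random variable $U$ that
is conditionally independent of the channel outputs given $X$.

\begin{defn}
A \emph{chain} is a finite sequence of auxiliaries, each of which is a function
of the next. It is \emph{complete} if its first member is constant and its last
member determines $X$.
\end{defn}

A Markov sequence $U_1\to\dots\to U_m\to X$ becomes a chain when $U_j$ is
replaced by $(U_1,\dots,U_j)$. This does not change the posterior distributions
of $X$, so~\eqref{eq:etamu} may be read as a maximum over chains.

Let $I(Q,W)$ be the mutual information across $W$ for the input distribution
$Q$, and put
\[
f_\lambda(Q):=I(Q,W)-\lambda H(Q),\qquad
g_\lambda(U):=\EE f_\lambda(P_{X|U})=I(X;Y|U)-\lambda H(X|U).
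\]
Then $\eta_P(W,\EC_\lambda)=-\min_Ug_\lambda(U)$ and
$\eta_P(\EC_\lambda,W)=\max_Ug_\lambda(U)=f_\lambda^{\cave}(P)$, where $\cave$
denotes the upper concave envelope. For a random erasure parameter the envelope
is iterated.

\begin{clm}
\label{clm:envelope}
Let $G_{m+1}=0$ and $G_j=(\mu_jf_{\lambda_j}+G_{j+1})^{\cave}$. The maximum
in~\eqref{eq:etamu} exists and equals $G_1(P)$.
\end{clm}
\begin{proof}
By Carath\'eodory's theorem and compactness, the envelope of a bounded upper
semicontinuous function on the simplex is upper semicontinuous, and it is
attained at each point by a finite mixture. Conditionally on $U_j=u$, the later
members of a chain form an arbitrary chain for $P_{X|U_j=u}$. Backward induction
now shows that $G_j(Q)$ is the maximum of
$\sum_{l\ge j}\mu_lg_{\lambda_l}(U_l)$ for $X\sim Q$.
\end{proof}

Next we turn to sources. Let $S$ contain each index independently with
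probability $\lambda$, so that $\phi_\X(\lambda)=\frac1n\EE_SH(X_S)$. This
expectation is multilinear in the inclusion probabilities of the indices.
Differentiating gives
\begin{equation}
\label{eq:deriv}
\phi_\X'(\lambda)=\frac1n\sum_i\EE_SH(X_i|X_{S\setminus\{i\}}),\qquad
\phi_\X''(\lambda)=-\frac1n\sum_{i\ne j}\EE_SI(X_i;X_j|X_{S\setminus\{i,j\}}).
\end{equation}
If $\X$ has marginal $P$, then $\phi'_\X(0)=\frac1n\sum_iH(X_i)\le H(P)$, and
hence $\phi_\X\in\Phi_P$.

\begin{defn}
An \emph{ensemble} is a finite or countable list of sources with positive
weights that sum to $1$. Its marginal, profile and information rates are the
weighted averages of those of its members.
\end{defn}

\begin{clm}
\label{clm:share}
Given a finite ensemble and $\varepsilon>0$, there is a source with the same
marginal whose information rate on every channel is within $\varepsilon$ of that
of the ensemble.
\end{clm}
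\begin{proof}
Let the members have weights $w_j$, lengths $n_j$ and marginals $P_j$. For large
$N$, concatenate $c_j=\lfloor w_jN/n_j\rfloor$ independent copies of each
member. At most $\sum_jn_j$ of the $N$ positions remain. Fill them with
independent letters whose law is proportional to $\sum_j(w_jN-c_jn_j)P_j$. The
marginal is then correct. Mutual information adds over independent blocks, so
the rates differ by $O(1/N)$, uniformly in the channel.
\end{proof}

In particular, the set of pairs attainable at $P$ is convex. It is closed by
definition.

For $\phi\in\Phi_P$ and $0\le x\le H(P)$, define
\[
\phi^*(x):=\max_{0\le\lambda\le1}\big(\phi(\lambda)-\lambda x\big).
\]
This function is nonincreasing and $1$-Lipschitz, and $\phi^*(H(P))=0$. Since
$\phi$ has a supergradient in $[0,H(P)]$ at every point,
\begin{equation}
\label{eq:dual}
\phi(\lambda)=\min_{0\le x\le H(P)}\big(\phi^*(x)+\lambda x\big).
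\end{equation}

\begin{pro}
\label{pro:lower}
For $\phi\in\Phi_P$ we have
$b_-(\phi)=\min_U\big(\phi^*(H(X|U))+I(X;Y|U)\big)$.
\end{pro}
\begin{proof}
The set $K$ of pairs $(H(X|U),I(X;Y|U))$ is the slice at $Q=P$ of the convex
hull of the compact set $\{(Q,H(Q),I(Q,W))\}$. So $K$ is convex and compact. The
function $\phi(\lambda)-\lambda x+y$ is continuous, concave in $\lambda$ and
affine in $(x,y)\in K$. Its max-min value is $b_-(\phi)$ and its min-max value
is the right-hand side. They agree by the minimax theorem.
\end{proof}

\section{Characterization for a general channel}
\label{sec:general}

The proof of Theorem~\ref{thm:main} has two ingredients. The first extracts a
chain from a source.

\begin{thm}
\label{thm:extract}
Let $\X$ be a source with marginal $P$, and let
$0\le\lambda_1<\dots<\lambda_m\le1$. There is a chain $U_1,\dots,U_m$ such that
$\I_\X(W)=\phi_\X(\lambda_j)+g_{\lambda_j}(U_j)$ for every $j$.
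\end{thm}

The second builds a source from a chain. It uses the superposition codes of
Cover and Bergmans~\cite{Cov72,Ber73}, at rates that need not be decodable.
Formulas of this type are familiar from soft covering~\cite{Cuf13} and from the
generalized random energy model~\cite{Der85}.

\begin{thm}
\label{thm:build}
Let $U_0,\dots,U_m$ be a complete chain, let $0=R_0\le R_1\le\dots\le R_m$, and
let $\varepsilon>0$. There is a source $\X$ with marginal $P$ such that for
every channel $V$, with $Z$ the output of $X$ on $V$,
\[
\Big|\I_\X(V)-\min_{0\le j\le m}\big(R_j+I(X;Z|U_j)\big)\Big|\le\varepsilon .
\]
\end{thm}

We first deduce Theorem~\ref{thm:main} and then prove the two ingredients. The
key point is that an erasure channel sees an auxiliary only through the number
$H(X|U)$. As a result, any profile can be placed on any complete chain, and the
chain remains free to be chosen for $W$.

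\begin{lem}
\label{lem:path}
Let $\phi\in\Phi_P$ and let $U_0,\dots,U_m$ be a complete chain. Let $\Gamma$ be
the polygonal line through the points $(H(X|U_j),I(X;Y|U_j))$, taken in order.
Then $(\phi,b)$ is attainable at $P$ for
\[
b=\min_{(x,y)\in\Gamma}\big(\phi^*(x)+y\big).
\]
\end{lem}
\begin{proof}
Let $T$ be uniform on $\{1,\dots,N\}$ and independent of everything else. For
$0\le j<m$ and $0\le l\le N$, let $U_{j,l}$ be $(T,U_{j+1})$ if $T\le l$ and
$(T,U_j)$ otherwise. In lexicographic order, and preceded by a constant, these
variables form a complete chain. Its points $(x_i,y_i)$ cut each segment of
$\Gamma$ into $N$ equal parts. In particular, the $x_i$ descend from $H(P)$ to
$0$ in steps of at most $(\log k)/N$.

Apply Theorem~\ref{thm:build} with $R_i=\phi^*(x_i)$, which is a nondecreasing
sequence starting at $0$. Up to $\varepsilon$, the resulting source has profile
$\min_i(\phi^*(x_i)+\lambda x_i)$ and rate $\min_i(\phi^*(x_i)+y_i)$ on $W$.
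By~\eqref{eq:dual}, the first expression is within $(\log k)/N$ of
$\phi(\lambda)$. The second tends to $b$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let $\X$ have marginal $P$. We have seen that
$\phi_\X\in\Phi_P$. Theorem~\ref{thm:extract} with $m=1$ gives
$\I_\X(W)\ge b_-(\phi_\X)$. Averaging its identities with weights $\mu_j$ gives
\begin{equation}
\label{eq:fading}
\I_\X(W)\le\int\phi_\X\,d\mu+\eta_P(\EC_\mu,W),
\end{equation}
so $\I_\X(W)\le b_+(\phi_\X)$. These conditions pass to limits, since $\Phi_P$
is closed and $b_\pm$ are $1$-Lipschitz in the uniform norm.

\emph{Sufficiency.} Fix $\phi\in\Phi_P$. By convexity it is enough to attain the
two endpoints. For $b_-(\phi)$, take a minimizer $U$ in
Proposition~\ref{pro:lower} and apply Lemma~\ref{lem:path} to the chain formed
by a constant, $U$ and $(U,X)$. The line $\Gamma$ lies in $K$ and passes through
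a point that minimizes $\phi^*(x)+y$ over $K$. So the value attained is
$b_-(\phi)$.

For $b_+(\phi)$, fix $m$ and put $\lambda_j=j/m$ for $0\le j\le m$. As
$U_0,\dots,U_m$ ranges over all chains, the vectors
$\big(\phi(\lambda_j)+g_{\lambda_j}(U_j)\big)_j$ form a bounded set. This set is
convex, because we can choose between two chains by an independent coin that is
included in every member. For each probability vector $\mu$, the supremum of the
$\mu$-average of the coordinates is $\int\phi\,d\mu+\eta_P(\EC_\mu,W)$, which is
at least $b_+(\phi)$. (Indices of weight zero are harmless, as a chain may
repeat members.) By the minimax theorem there is a single chain with
\begin{equation}
\label{eq:good}
\phi(\lambda_j)+g_{\lambda_j}(U_j)\ge b_+(\phi)-1/m\qquad\text{for all }j.
\end{equation}
Complete it by putting a constant in front and $(U_m,X)$ at the end.

We claim that $\phi^*(x)+y\ge b_+(\phi)-(1+\log k)/m$ along the whole of its
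line $\Gamma$. For every $\lambda$ we have
$\phi^*(x)+y\ge\phi(\lambda)-\lambda x+y$, and the right-hand side is affine in
$(x,y)$. So for each segment it suffices to find one $\lambda$ that works at
both ends.
\begin{itemize}
\item On the first segment take $\lambda=0$. Use~\eqref{eq:good} and
$I(X;Y)\ge I(X;Y|U_0)$.
\item Between $U_j$ and $U_{j+1}$ take $\lambda=\lambda_j$.
Use~\eqref{eq:good} for $j$ and $j+1$, and the fact that
$\lambda\mapsto\phi(\lambda)+g_\lambda(U_{j+1})$ is $(\log k)$-Lipschitz.
\item On the last segment take $\lambda=1$. Use~\eqref{eq:good} and
$g_1\big((U_m,X)\big)=0\ge-H(X|Y,U_m)=g_1(U_m)$.
\end{itemize}
Lemma~\ref{lem:path} now gives an attainable pair $(\phi,b)$ with
$b\ge b_+(\phi)-(1+\log k)/m$. By necessity, $b\le b_+(\phi)$. Letting
$m\to\infty$ finishes the proof.
\end{proof}

The constant in~\eqref{eq:fading} is optimal for every $\mu$, as stated in the
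introduction. To see this, complete a maximizing chain in~\eqref{eq:etamu} and
apply Theorem~\ref{thm:build} with $R_j=I(U_j;Y)$. Up to $\varepsilon$, the rate
on $W$ is $I(X;Y)$, and the profile at $\lambda_j$ is at most
$R_j+\lambda_jH(X|U_j)=I(X;Y)-g_{\lambda_j}(U_j)$.

\subsection{Proof of Theorem~\ref{thm:extract}}

We use the usual telescoping argument for two channels (see~\cite{CK11}), with
the erasure channels coupled. Nested auxiliaries arise in a similar way for
multilevel broadcast channels~\cite{NE09}.

Let $\mathbf Y$ be the output of $\X$ on $W^n$. Independently given $\X$, let
$\mathbf Z^{(m)}$ be its output on $\EC_{\lambda_m}^n$. Obtain $\mathbf Z^{(j)}$
from $\mathbf Z^{(j+1)}$ by keeping each letter with probability
$\lambda_j/\lambda_{j+1}$ and erasing it otherwise. Put
$A_{i,j}=(Y_{<i},Z^{(j)}_{>i})$. The noise at position $i$ is independent of
$A_{i,j}$ given $X_i$, so the chain rule gives
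\[
I(\X;A_{i,j},Y_i)-I(\X;A_{i,j},Z^{(j)}_i)
=I(X_i;Y_i|A_{i,j})-\lambda_jH(X_i|A_{i,j}).
\]
Summed over $i$, the left-hand side telescopes to
$I(\X;\mathbf Y)-I(\X;\mathbf Z^{(j)})$. Let $J$ be an independent uniform
index, and set $X=X_J$, $Y=Y_J$ and $U_j=(J,A_{J,j})$. Then $X\sim P$, and the
right-hand sides sum to $n\,g_{\lambda_j}(U_j)$. The coupling makes
$U_1\to\dots\to U_m\to X\to Y$ a Markov sequence, which we turn into a chain as
in Section~\ref{sec:def}.\qed

\subsection{Proof of Theorem~\ref{thm:build}}

Take a rooted tree of depth $m$ in which each node at level $j-1$ has
$\lceil2^{n(R_j-R_{j-1})}\rceil$ children. The number $N_j$ of nodes at level
$j$ satisfies $nR_j\le\log N_j\le nR_j+m$. Label the root with $n$ copies of the
constant $U_0$. Label each node at level $j$, independently, by passing the
label of its parent through $P_{U_j|U_{j-1}}^n$. The label of a leaf determines
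a word in $\mathcal X^n$.

Let $\mathcal C$ denote the labelled tree. Choose a uniform leaf, and let $M_j$
be its ancestor at level $j$, with label $\mathbf U_j$. Let $\X$ be the word of
the leaf and $\mathbf Z$ its output on $V^n$. Averaged over $\mathcal C$, the
vectors $\mathbf U_0,\dots,\mathbf U_m,\X,\mathbf Z$ consist of $n$ independent
copies of $(U_0,\dots,U_m,X,Z)$. For every $j$,
\[
I(\X;\mathbf Z|\mathcal C)\le H(M_j)+H(\mathbf Z|\mathbf U_j)-H(\mathbf Z|\X)
\le n\big(R_j+I(X;Z|U_j)\big)+m .
\]

For the reverse inequality, let $p_{\mathcal C}(\mathbf z)$ be the average of
$V^n(\mathbf z|\mathbf x)$ over the words $\mathbf x$ of all leaves. Condition
on the chosen leaf, the labels on its path, and $\mathbf Z$. Consider the leaves
whose deepest common ancestor with the chosen leaf is at level $j$. They make up
at most a fraction $1/N_j$ of all leaves. For each of them, the conditional
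expectation of $V^n(\mathbf Z|\mathbf x)$ is
$P^n_{Z|U_j}(\mathbf Z|\mathbf U_j)$. Jensen's inequality therefore gives
\begin{align*}
I(\X;\mathbf Z|\mathcal C)
=\EE\log\frac{V^n(\mathbf Z|\X)}{p_{\mathcal C}(\mathbf Z)}
&\ge\EE\log\frac{V^n(\mathbf Z|\X)}
{\sum_j2^{-nR_j}P^n_{Z|U_j}(\mathbf Z|\mathbf U_j)}\\
&\ge\EE\min_j(nR_j+L_j)-\log(m+1),
\end{align*}
where $L_j$ is a sum of $n$ independent copies of
\[
\log\frac{V(Z|X)}{P(Z|U_j)}=\log\frac1{P(X|U_j)}-\log\frac1{P(X|Z,U_j)} .
\]
This variable has mean $I(X;Z|U_j)$. The two logarithms on the right are
nonnegative, and each has second moment at most $2k$, because $t\log^2t\le2$ on
$[0,1]$. Hence $\EE|L_j-nI(X;Z|U_j)|\le\sqrt{4kn}$.

Together, the two bounds show that $\frac1nI(\X;\mathbf Z|\mathcal C)$ is within
$O_{m,k}(n^{-1/2})$ of the required minimum, uniformly in $V$. The laws of $\X$
given $\mathcal C$ form a finite ensemble with marginal $P$. Take $n$ large and
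apply Claim~\ref{clm:share}.\qed

\section{Comparison with a single erasure channel}
\label{sec:single}

\subsection{Symmetric binary channels}

For a BMS channel $W$, let $\psi_W(x)=I(\Ber(h^{-1}(x)),W)$, where $h^{-1}$
takes values in $[0,1/2]$. Mrs Gerber's lemma~\cite{WZ73} states that
$x\mapsto h(\alpha*h^{-1}(x))$ is convex. So $\psi_W$ is convex, with
$\psi_W(0)=0$ and $\psi_W(1)=C(W)$.

\begin{proof}[Proof of Theorem~\ref{thm:bms}]
Write $C=C(W)$. Convexity gives $\psi_W(x)\le Cx$, that is,
$\etamc(\EC_C,W)=0$. Necessity now follows from~\eqref{eq:deriv} and
Theorem~\ref{thm:kh}.

Let $P=\Ber(1/2)$. The function $f_\lambda$ takes equal values at $\Ber(r)$ and
$\Ber(1-r)$, and these two distributions average to $P$. Hence
$\eta_P(W,\EC_\lambda)=\etamc(W,\EC_\lambda)$, and the left-hand side
of~\eqref{eq:bms} is $b_-(\phi)$. By Jensen's inequality,
$I(X;Y|U)\ge\psi_W(H(X|U))$, with equality if $U$ is the output of $X$ on a BSC.
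Proposition~\ref{pro:lower} thus becomes
\begin{equation}
\label{eq:gerber}
b_-(\phi)=\min_{0\le x\le1}\big(\phi^*(x)+\psi_W(x)\big).
\end{equation}

Put $x_j=1-j/m$ and $R_j=\phi^*(x_j)$. We apply Theorem~\ref{thm:build} with
$\varepsilon=1/m$ to two complete chains, neither of which depends on $W$. In
the first, $U_j$ for $j\ge1$ is the output of $X$ on $\BSC_{h^{-1}(x_j)}$. In
the second, it is the output on $\EC_{j/m}$. Both families are degraded, so they
do give chains, and in both $H(X|U_j)=x_j$. As $m\to\infty$, the profiles tend
to $\phi$ by~\eqref{eq:dual}. For the first chain, the rate on $W$ tends
to~\eqref{eq:gerber}. For the second it tends to
$\min_x(\phi^*(x)+Cx)=\phi(C)$. Claim~\ref{clm:share} gives the values in
between.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

Point masses give $b_+\le B$. Also, by~\eqref{eq:etamu} and
Claim~\ref{clm:envelope},
\begin{equation}
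\label{eq:refine}
\eta_P(\EC_\mu,W)\le\sum_j\mu_j\,\eta_P(\EC_{\lambda_j},W).
\end{equation}
For positive weights, equality holds exactly when maximizers of the
$g_{\lambda_j}$ can be chosen to form a chain. This is a successive refinement
property in the spirit of~\cite{EC91}; see~\cite{CCP23} for the analogous
question about the information bottleneck.

\paragraph{1) Binary inputs.}
It is enough to prove equality in~\eqref{eq:refine} for every $\mu$. Identify
distributions with points of $[0,1]$. The contact set
$D_\lambda=\{r:f_\lambda^{\cave}(r)=f_\lambda(r)\}$ is closed and contains $0$
and $1$. For $\lambda<\lambda'$, the function
$f_{\lambda'}^{\cave}+(\lambda'-\lambda)h$ is a concave majorant of $f_\lambda$
that touches it on $D_{\lambda'}$. Hence $D_{\lambda'}\subseteq D_\lambda$.

Let $[a_j,c_j]$ be the smallest interval that contains $P$ and has its endpoints
in $D_{\lambda_j}$. These intervals increase with $j$. An optimal mixture for
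$f_{\lambda_j}^{\cave}(P)$ is supported on $D_{\lambda_j}$, and the envelope is
affine on the convex hull of that support. So the envelope is affine on
$[a_j,c_j]$.

Since the intervals are nested, there is a martingale $r_1,\dots,r_m$ with mean
$P$ and $r_j\in\{a_j,c_j\}$. Draw $X\sim\Ber(r_m)$ and let
$U_j=(r_1,\dots,r_j)$. This is a chain, and
$g_{\lambda_j}(U_j)=\EE f_{\lambda_j}(r_j)=f_{\lambda_j}^{\cave}(P)$ for all
$j$.

\paragraph{2) A ternary example.}
Let $P$ be uniform on $\{1,2,3\}$. The channel $W$ outputs
$(1,\mathbf 1[X=1])$ with probability $3/4$ and $(2,\mathbf 1[X=2])$ otherwise.
Thus $I(Q,W)=\frac34h(Q_1)+\frac14h(Q_2)$. We show that~\eqref{eq:refine} is
strict for $\mu$ uniform on $\{1/2,3/4\}$.

Let $\Psi(a,c)=(a+c)h(a/(a+c))$, with $\Psi(0,0)=0$. As a function of $a$ it is
concave and vanishes at $0$, so it is subadditive. Therefore
\[
H(Q)-I(Q,W)=\tfrac34\Psi(Q_2,Q_3)+\tfrac14\Psi(Q_1,Q_3)
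\ge\tfrac14\Psi(Q_1+Q_2,Q_3)=\tfrac14h(Q_3).
\]
Using $H(Q)=h(Q_3)+\Psi(Q_1,Q_2)$, we get
\[
f_{3/4}(Q)\le\tfrac14\Psi(Q_1,Q_2)\le\tfrac14(Q_1+Q_2),
\]
and the last inequality is strict unless $Q_1=Q_2$. So $g_{3/4}(U)\le1/6$, and
$U=\mathbf 1[X=3]$ achieves this value. It follows that all posteriors of any
maximizer of $g_{3/4}$ have the form $(s,s,1-2s)$. The same holds for every
function of such a maximizer.

On this segment $f_{1/2}=h(s)-\frac12h(2s)-s$. Its second derivative is
$\frac1{\ln2}\big(\frac1{s(1-2s)}-\frac1{s(1-s)}\big)>0$, and it equals $s$ at
$s=0$ and $s=1/2$. So it is at most $s$, and every function $U$ of a maximizer
of $g_{3/4}$ has $g_{1/2}(U)\le1/3$. On the other hand, the equally likely
posteriors $(\frac13,\frac23,0)$ and $(\frac13,0,\frac23)$ give
$g_{1/2}=\frac38h(\frac13)>0.344$. Hence the maximizers cannot be chained,
and~\eqref{eq:refine} is strict.

Now take
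\[
\phi(\lambda)=I(P,W)-\eta_P(\EC_\lambda,W)
=\min_U\big(I(U;Y)+\lambda H(X|U)\big).
\]
The second expression shows that $\phi\in\Phi_P$. The first shows that
$B(\phi)=I(P,W)$ and that $\int\phi\,d\mu+\eta_P(\EC_\mu,W)<I(P,W)$.

\paragraph{3) General alphabets.}
Fix $\mu$ with positive weights. Write $B=B(\phi)$,
$c=\eta_P(\EC_\mu,W)\ge0$ and $t_j=\mu_1+\dots+\mu_j$. Let $U$ maximize
$g_{\lambda_j}$, and consider the chain equal to $U$ up to index $j$ and to
$(U,X)$ afterwards. As $g_\lambda(U)$ is nonincreasing in $\lambda$, this chain
shows that $c\ge t_j\,\eta_P(\EC_{\lambda_j},W)$. Hence
$\phi(\lambda_j)\ge(B-c/t_j)_+$, and
\[
\int\phi\,d\mu+c\ \ge\ c+\int_0^1(B-c/t)_+\,dt .
\]
If $c=0$ or $c\ge B$, the right-hand side is at least $B$. Otherwise it equals
$B-c\ln(B/c)\ge B-B/e$.\qed

\section{Stationary processes}
\label{sec:stationary}

In this section $W$ is a BMS channel, and $b_-(\phi)$ and $b_+(\phi)$ are the
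two sides of~\eqref{eq:bms}. Call $\phi\in C^2[0,1]$ \emph{regular} if
$\phi(0)=0$, $\phi'(0)=1$, $\phi'(1)>0$ and $\phi''<0$ on $[0,1]$. We will
derive Theorem~\ref{thm:hmm} from the following statement.

\begin{thm}
\label{thm:exact}
Let $W$ be a BMS channel, let $\phi$ be regular, and let
$b_-(\phi)<b<b_+(\phi)$. There is a stationary ergodic binary process with
profile exactly $\phi$ and information rate exactly $b$ on $W$.
\end{thm}

We subtract realizable profiles from $\phi$ one after another, much as in the
construction of Bernoulli factories~\cite{KO94}. The remainder has to stay
concave, so uniform approximation is not enough. The first lemma supplies
control of the second derivative. The second lemma is proved in the appendix.

\begin{lem}
\label{lem:smooth}
Let $\phi$ be regular, $b\in[b_-(\phi),b_+(\phi)]$ and $\varepsilon>0$. There is
a finite ensemble whose rate on $W$ is within $\varepsilon$ of $b$ and whose
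profile $\phi_1$ satisfies
\[
\|\phi_1-\phi\|_\infty\le\varepsilon,\qquad\phi_1'(0)=1,\qquad
\phi_1''\ge\phi''-\varepsilon\ \text{ on }[0,1].
\]
\end{lem}

\begin{lem}
\label{lem:ergodic}
For every countable ensemble of binary sources there is a stationary ergodic
process with the same information rate on every channel.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $b'\in[b_-(\phi),b_+(\phi)]$ and $0<\delta\le1/2$. Take $\phi_1$ from
Lemma~\ref{lem:smooth} for $b'$, and define $\phi_2$ by
$\phi=(1-\delta)\phi_1+\delta\phi_2$. Then $\phi_2(0)=0$, $\phi_2'(0)=1$ and
$\phi_2''\le\phi''+\varepsilon/\delta$. By concavity,
\[
\phi_1'(1)\le\frac{\phi_1(1)-\phi_1(1-\sqrt\varepsilon)}{\sqrt\varepsilon}
\le\phi'(1)+O_\phi(\sqrt\varepsilon),
\]
so $\phi_2'(1)\ge\phi'(1)-O_\phi(\sqrt\varepsilon)/\delta$. Thus $\phi_2$ is
regular if $\varepsilon\le\delta$ is small enough.

Repeat this step on $\phi_2$ and on each later remainder, with $1/2$ in place of
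$\delta$ and any admissible rate. Regular functions are bounded by $1$, and the
weights of the remainders tend to $0$. We obtain a countable ensemble with
profile exactly $\phi$ and with rate within $2\delta$ of $b'$.

Doing this for both endpoints gives two such ensembles, with rates on opposite
sides of $b$. A convex combination of them has rate $b$, and
Lemma~\ref{lem:ergodic} turns it into a process.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\emph{Flattening near zero.} Let $0<\sigma<1/2$, and let $\chi:[0,1]\to[0,1]$ be
continuous, equal to $0$ on $[0,\sigma]$ and to $1$ on $[2\sigma,1]$. Define
$\tilde\phi$ by $\tilde\phi(0)=0$, $\tilde\phi'(0)=1$ and
$\tilde\phi''=\chi\phi''$. Then $\tilde\phi\in\Phi_{\Ber(1/2)}$ and
$\tilde\phi(\lambda)=\lambda$ on $[0,\sigma]$. By Theorem~\ref{thm:bms}, some
pair $(\tilde\phi,\tilde b)$ with
$|\tilde b-b|\le\|\tilde\phi-\phi\|_\infty$ is attainable.

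\emph{Smoothing.} Let $A$ be a random variable with a smooth density $\rho$ of
compact support in $(1-\sigma,1)$. Given a source of length $n$ with profile
$u$, draw $A$ and then a set $T$ that contains each index independently with
probability $A$. Replace the bits outside $T$ by fresh uniform bits. The
resulting sources, indexed by $T$, form a finite ensemble with profile
\[
(\mathsf Su)(\lambda)=\EE\big[u(A\lambda)+(1-A)\lambda\big].
\]
Both before and after the replacement, the mutual information on any channel
lies between $I(X_T;Y_T)$ and $I(X_T;Y_T)+n-|T|$. So every rate changes by at
most $\sigma$.

Since $\phi''<0$, we have
$(\mathsf S\tilde\phi)''(\lambda)=\EE A^2\tilde\phi''(A\lambda)
\ge\EE\phi''(A\lambda)$. By uniform continuity of $\phi''$, we can fix
$\sigma\le\varepsilon/4$ so small that
\begin{equation}
\label{eq:sigma}
\|\tilde\phi-\phi\|_\infty\le\varepsilon/4\qquad\text{and}\qquad
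(\mathsf S\tilde\phi)''\ge\phi''-\varepsilon/2 .
\end{equation}
For $\lambda>0$ we can write
$\EE u(A\lambda)=\int u(s)\lambda^{-1}\rho(s/\lambda)\,ds$. Differentiating the
kernel twice gives, with $\kappa=\int|(a^2\rho(a))''|\,da$,
\begin{equation}
\label{eq:kernel}
\big|(\mathsf Su)''(\lambda)-(\mathsf S\tilde\phi)''(\lambda)\big|
\le\kappa\lambda^{-2}\sup_{[0,\lambda]}|u-\tilde\phi| .
\end{equation}

\emph{Independence of small sets.} The bound~\eqref{eq:kernel} degenerates at
$\lambda=0$, so we modify the source before smoothing it. Fix $0<\tau<\sigma$
with $(1+\kappa\sigma^{-2})h(\tau)\le\varepsilon/4$. Take sources $\X$ that
approach $(\tilde\phi,\tilde b)$. By concatenating independent copies, we may
assume that their lengths $n$ tend to infinity.

By the Gilbert--Varshamov bound, there is a linear code of dimension at most
$h(\tau)n+1$ whose dual distance exceeds $\tau n$. Let $\mathbf D$ be a uniform
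codeword, independent of $\X$, and put $\X'=\X\oplus\mathbf D$. Any
$\lfloor\tau n\rfloor$ bits of $\X'$ are independent and uniform. A fixed
translation does not change the rate on a BMS channel $V$. Conditioning on
$\mathbf D$ therefore gives
\[
\I_\X(V)\le\I_{\X'}(V)\le\I_\X(V)+h(\tau)+1/n .
\]
This applies to $W$ and to all erasure channels.

Let $u$ be the profile of $\X'$, and take the ensemble with profile
$\phi_1=\mathsf Su$. Its profile and its rate on $W$ are within
$3\varepsilon/4+o(1)$ of $\phi$ and $b$. All its bits are uniform, so
$\phi_1'(0)=1$. We check the second derivative on three ranges.
\begin{itemize}
\item On $[0,\tau/2]$, the terms of $u''$ in~\eqref{eq:deriv} vanish unless
$|S|>\tau n-2$. By Hoeffding's inequality,
$|u''|\le n\Pr[|S|>\tau n-2]\to0$ uniformly. Hence $\phi_1''\to0$ uniformly on
this range.
\item On $[0,\sigma]$ we have
$\phi_\X(\lambda)\le u(\lambda)\le\lambda=\tilde\phi(\lambda)$, so
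$u\to\tilde\phi$ uniformly there. Hence the right-hand side
of~\eqref{eq:kernel} tends to $0$ uniformly on $[\tau/2,\sigma]$.
\item On $[\sigma,1]$, the right-hand side of~\eqref{eq:kernel} is at most
$\kappa\sigma^{-2}h(\tau)+o(1)\le\varepsilon/4+o(1)$.
\end{itemize}
Together with $\phi''<0$ and~\eqref{eq:sigma}, this gives
$\phi_1''\ge\phi''-\varepsilon$ on $[0,1]$ for large $n$.\qed

\subsection{Proof of Theorem~\ref{thm:hmm}}

We need one more fact, whose proof is in the appendix.

\begin{clm}
\label{clm:regular}
For $0<q<1/2$, the profile $\phi_q$ is regular.
\end{clm}

The entropy rate of the output of $\BSC_\alpha$ is the information rate plus
$h(\alpha)$. So $\mathcal H\subseteq[H_-,H_+]$ follows from
Theorem~\ref{thm:bms}, applied to initial segments. (Their profiles are
$1$-Lipschitz and hence converge uniformly.) The inclusion
$(H_-,H_+)\subseteq\mathcal H$ follows from Theorem~\ref{thm:exact} and
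Claim~\ref{clm:regular}.

It remains to prove the strict inequalities. Let $\theta=1-2\alpha$,
$C=1-h(\alpha)$ and $\psi(x)=h(\alpha*h^{-1}(x))-h(\alpha)$. For $0<x<1$ and
$v=1-2h^{-1}(x)$,
\[
\psi'(x)=\theta\,\frac{\artanh(\theta v)}{\artanh v}\in(0,\theta^2),
\]
because $\artanh$ is strictly convex on $[0,1)$.

Put $x_0=\phi_q(\lambda_0)/\lambda_0\in(0,1)$ and $\lambda_1=\psi'(x_0)$, so
that $0<\lambda_1<\theta^2=\lambda_0$. Convexity of $\psi$ gives
$\etamc(\BSC_\alpha,\EC_{\lambda_1})=\lambda_1x_0-\psi(x_0)$. Strict concavity
of $\phi_q$ gives $\phi_q(\lambda_1)>\lambda_1x_0$. Therefore
\[
H_-\ge h(\alpha)+\phi_q(\lambda_1)-\lambda_1x_0+\psi(x_0)
>h(\alpha)+\psi(x_0)=H_{\mathrm O}.
\]

Finally, $\psi'(x)\to0$ as $x\to0$. So the convex function $\psi$ is not linear,
and $\psi(x)<Cx$ on $(0,1)$. Taking $x=\phi_q'(C)\in(0,1)$ in~\eqref{eq:gerber}
gives $b_-(\phi_q)<\phi_q^*(x)+Cx=\phi_q(C)$. This says that $H_-<H_+$.\qed

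\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ergodic}}

Let the sources have weights $w_j$ and lengths $n_j$. Cut $[0,1)$ into
consecutive intervals $J_j$ of lengths $w_j$, and fix an irrational $\omega$. On
$[0,1)\times\prod_j\mathbb Z_{n_j}$, consider the map that sends $\xi$ to
$\xi+\omega\bmod1$ and adds $1$ to the counter with index $j$, where
$\xi\in J_j$. This map is invertible and preserves the uniform measure. Let
$\nu$ be an ergodic component of that measure.

Follow the two-sided orbit of a point drawn from $\nu$. A time has \emph{type
$j$} if the first coordinate then lies in $J_j$. The times of type $j$ split
into consecutive groups of $n_j$, with a new group starting whenever counter $j$
reads $0$. Fill each group with an independent copy of source $j$.

To realize these copies, attach to every time an independent sample of all the
sources, and let each group use the sample attached to its first time. The
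process is then a factor of the product of an ergodic system and an i.i.d.\
process. Hence it is stationary and ergodic.

Fix $m$ and consider the times $1,\dots,N$. The pattern formed by the groups of
types at most $m$ is determined by the first $m$ counters and by the position of
$\xi$ relative to $(m+1)N$ points. It takes $O_m(N)$ values, so conditioning on
it changes the mutual information across any channel by $O_m(\log N)$.

By equidistribution of the rotation, which is uniform in $\xi$, the window
contains $w_jN/n_j+o(N)$ complete groups of each type $j\le m$. Given the
pattern, they hold independent copies of the sources. There are
$N\sum_{j>m}w_j+o(N)$ other positions, and each adds between $0$ and $1$ bit to
the mutual information. Divide by $N$, let $N\to\infty$, and then let
$m\to\infty$.\qed

\subsection{Proof of Claim~\ref{clm:regular}}

We have
\[
\phi_q(\lambda)=\lambda-\lambda^2\sum_{g\ge1}(1-\lambda)^{g-1}
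\big(1-h(q^{*g})\big).
\]
Since $1-h(q^{*g})\le(1-2q)^{2g}$, this function is analytic on a neighbourhood
of $[0,1]$. The series gives $\phi_q(0)=0$, $\phi_q'(0)=1$ and
$\phi_q'(1)=2h(q)-h(q*q)$. The last number is the entropy of two independent
$\Ber(q)$ bits given their sum modulo $2$, so it is positive.

Let $M$ be the transition matrix of the chain. Given the values of any set of
other coordinates, the law of $(X_i,X_{i+1})$ is proportional to
$a(x)M(x,x')c(x')$, where $a$ and $c$ take values in $[q,1-q]$. These laws form
a compact family that contains no product distribution. So their mutual
information is at least some $\gamma>0$. Keeping only adjacent pairs
in~\eqref{eq:deriv}, we see that each initial segment of length $n\ge2$ has
$\phi_\X''\le-2\gamma(n-1)/n\le-\gamma$. In the limit,
$\phi_q(\lambda)+\gamma\lambda^2/2$ is concave, and hence $\phi_q''\le-\gamma$
on $[0,1]$.\qed

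\end{document}
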